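# Loss of differentiability and optimal controls of finite duration in the linear quadratic regulator problem with positive controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** The infinite horizon Linear Quadratic Regulator Problem with positive controls is studied for regular, minimum phase, positively stabilizable systems. A generic eigenvector condition is imposed, which for a scalar input can always be met by a reduction. Let $\sigma$ be the largest real part of an open-loop eigenvalue, and $\lambda$ the slowest decay rate of a real mode along which zero control is optimal. We prove that the value function is differentiable if and only if $\sigma<\lambda$. For $0\le\sigma<\lambda<\infty$, the supremum of the local Hölder exponents of its gradient is $(\lambda-\sigma)/(\lambda+\sigma)$. If $-\lambda$ is simple and strictly closest to the imaginary axis, the optimal control vanishes after a finite time for an open set of initial states. For a scalar input, under further pole and frequency conditions, this happens for all initial states except one ray. These conditions hold on an open set of unstable systems in every odd dimension $n\ge3$.

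## 1. Introduction

Heemels, van Eijndhoven and Stoorvogel (1998), cited below as HES, analysed the Linear Quadratic Regulator Problem with non-negative controls. They proved that the finite horizon value function is continuously differentiable. They then passed to the infinite horizon, where they obtained a maximum principle with an unspecified initial costate. This paper asks when differentiability survives that passage, and what the optimal controls do when it does not.

The answer depends on real stable modes, such as the lag of a valve or a heating element. Along such a mode a one-way actuator may be useless, so that it is optimal to leave it off. We call the mode *idle*. An unstable mode excited at the same time must be corrected by an actuator that is switched off, and the price of the correction is linear in the control rather than quadratic.

Throughout, the system is regular, minimum phase and positively stabilizable. Under a generic nondegeneracy condition, Theorem 1 shows that the value function is differentiable exactly when every idle mode decays faster than the unstable modes grow. It also gives the critical Hölder exponent of the gradient. For a scalar input the criterion involves only open-loop eigenvalues, once the modes that the unconstrained optimal gain does not observe have been removed.

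The same mechanism can make a quadratic criterion select a deadbeat control. Theorem 2 decides, apart from borderline spectra, whether optimal controls of finite duration occur for a set of initial states of positive measure. Theorem 3 gives sufficient conditions, for a scalar input, under which they occur for all initial states but one ray. The unstable modes are then brought exactly to zero in finite time. Without the constraint this cannot happen, because the optimal control is analytic in time.

When the origin is interior to the control set, Goebel and Subbotin (2005) proved smoothness of the value function and local Lipschitz continuity of the optimal feedback. The closest work is Goebel (2010), who treats conical constraints by convex duality and points out that differentiability can fail. That observation is not claimed here. We know of no earlier spectral criterion or sharp exponent for this problem, and of no result on finite duration.

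Sufficient conditions for differentiability in constrained convex models are given by Rincón-Zapatero and Santos (2012). Hölder exponents that are ratios of rates occur for discounted value functions (Harder and Peitz 2024). Idle and deadbeat behaviour is familiar for $\ell_1$ criteria (Rao and Rawlings 2000), from which the two terms are borrowed. The link between subgradients and Hamiltonian trajectories in section 4 goes back to Rockafellar (1973); see also Goebel (2005).

Section 2 states the problem and section 3 gives an example. Sections 4 and 5 develop the maximum principle and the idle modes. Smoothness is treated in section 6 and finite duration in section 7. Section 8 concludes.

## 2. Problem formulation

Consider
$$\dot x=Ax+Bu,\qquad z=Cx+Du,$$
with $x(t)\in\mathbb R^n$ and $u(t)\in\mathbb R^m$. Vector inequalities are componentwise, and $\|\cdot\|$ is the norm of $L_2[0,\infty)$. The letter $c$ denotes positive constants that may change from line to line. A control is *admissible* for $x(0)=x_0$ if $u\ge0$ and both $u$ and $x$ are in $L_2$.

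**Problem 1:** *Minimize $\|z\|^2$ over the admissible controls for $x_0$. The minimum is denoted by $V(x_0)$.*

The standing assumptions are those of HES, section 7.2:

1. Every initial state has an admissible control (positive stabilizability).
2. $D$ has full column rank (regularity).
3. The matrix $\begin{pmatrix}sI-A&-B\\ C&D\end{pmatrix}$ has full column rank for $\operatorname{Re}s\ge0$ (minimum phase).

We use three facts from HES, section 7. The optimal control exists and is unique. For $m=1$, assumption 1 holds if and only if $(A,B)$ is stabilizable and $A$ has no real non-negative eigenvalue. Finally, by their Lemma 5 and its proof, every solution with $z\in L_2$ satisfies
$$\|x\|+\|u\|\le c\,(|x(0)|+\|z\|),\tag{1}$$
whatever the sign of $u$.

The function $V$ is finite, convex and positively homogeneous of degree two. Hence $V(x)\le c|x|^2$, and its subgradients at $x$ have norm at most $c|x|$.

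Let $x^TPx$ and $u=Kx$ be the value and the optimal feedback without the positivity constraint. Then $A+BK$ is stable, and for $u,x\in L_2$ (Anderson and Moore 1990)
$$\|z\|^2=x_0^TPx_0+\|D(u-Kx)\|^2.\tag{2}$$

Two questions will be answered. How smooth is $V$? How large is the set
$$\mathcal Z=\{x_0\mid\text{the optimal control for }x_0\text{ vanishes after a finite time}\}\,?$$

## 3. Motivating example

Take the criterion $\int_0^\infty(|x|^2+u^2)\,dt$ and the controllable system
$$\dot x_1=-x_1+u,\qquad \dot x_2=2x_2+x_3+u,\qquad \dot x_3=-x_2+2x_3 .$$
From $e_1=(1,0,0)^T$, zero control gives $x=e^{-t}e_1$ at cost $\frac12$. The adjoint equation $\dot p=-A^Tp-x$ has the decaying solutions
$$p=\Big(\tfrac12e^{-t},\ e^{-2t}(\theta_1\cos t+\theta_2\sin t),\ e^{-2t}(\theta_2\cos t-\theta_1\sin t)\Big)^T .$$
Zero control satisfies the maximum principle if $p_1+p_2\ge0$ for all $t\ge0$. This holds on the whole disc $\theta_1^2+\theta_2^2\le\frac14$. Lemma 1 below therefore gives $V(e_1)=\frac12$ and
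$$V(e_1+h)\ge\tfrac12+h_1+\sqrt{h_2^2+h_3^2}.$$
So $V$ has a corner at $e_1$. The reason is that $e^{-t}$ dominates $e^{-2t}$.

## 4. Maximum principle and subgradients

Put $R=D^TD$ and
$$H=\begin{pmatrix}A&0\\-C^TC&-A^T\end{pmatrix},\qquad E=\begin{pmatrix}B\\-C^TD\end{pmatrix},\qquad N=\begin{pmatrix}D^TC&B^T\end{pmatrix}.$$
For $\zeta=(x,p)$ the maximum principle reads
$$\dot\zeta=H\zeta+Eu,\qquad \nu=N\zeta+Ru,\qquad u\ge0,\quad\nu\ge0,\quad u^T\nu=0.\tag{3}$$
Thus $\dot p=-A^Tp-C^Tz$ and $\nu=D^Tz+B^Tp$.

The conditions on $u$ say that it minimizes $u^TRu+2u^TN\zeta$ over the orthant. Hence $u$ is a Lipschitz, positively homogeneous function of $\zeta$, and $u=0$ exactly when $N\zeta\ge0$. Consequently (3) defines a flow of Lipschitz maps in both time directions, with $|\dot\zeta|\le c|\zeta|$.

**Definition 1—Extremal:** An *extremal* is a solution of (3) in $L_2[0,\infty)$. It is *idle* if $u\equiv0$.

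**Lemma 1—Extremals and subgradients:** *The initial values of the extremals form the set*
$$\mathcal G=\{(x,p)\mid 2p\in\partial V(x)\}.$$
*The control of an extremal is optimal. For $\zeta_0=(x_0,p_0)\in\mathcal G$,*
$$\Delta(\zeta_0,h):=V(x_0+h)-V(x_0)-2p_0^Th=\min_{\tilde u}\Big\{\|\tilde z-z\|^2+2\int_0^\infty\nu^T\tilde u\,dt\Big\},\tag{4}$$
*where $\tilde u$ ranges over the admissible controls for $x_0+h$.*

**Proof:** Take two solutions $(x,u)$ and $(\tilde x,\tilde u)$ of the system, and write $\delta x=\tilde x-x$, and so on. If $\dot p=-A^Tp-C^Tz$ and $\nu=D^Tz+B^Tp$, then $\frac{d}{dt}p^T\delta x=\nu^T\delta u-z^T\delta z$. Hence
$$\int_0^T(|\tilde z|^2-|z|^2)\,dt=\int_0^T(|\delta z|^2+2\nu^T\delta u)\,dt+2p(0)^T\delta x(0)-2p(T)^T\delta x(T).\tag{5}$$
For an extremal and an admissible $\tilde u$, the last term vanishes as $T\to\infty$, and $\nu^T\delta u=\nu^T\tilde u\ge0$. This gives optimality of $u$, formula (4), and $2p_0\in\partial V(x_0)$.

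Conversely, let $2p_0\in\partial V(x_0)$ and let $(x,u)$ be optimal. Define $p$ and $\nu$ as above, with $p(0)=p_0$. Every solution on $[0,T]$ with $0\le\tilde u\in L_2$ satisfies
$$\int_0^T|\tilde z|^2dt+V(\tilde x(T))\ge V(\tilde x(0))\ge\int_0^T|z|^2dt+V(x(T))+2p_0^T\delta x(0).$$
By (5), this implies
$$\int_0^T(|\delta z|^2+2\nu^T\delta u)\,dt+V(\tilde x(T))-V(x(T))-2p(T)^T\delta x(T)\ge0 .$$
Since $\tilde x(0)$ is free, $\delta u$ and $\delta x(T)$ can be chosen independently. Scale them by $\varepsilon\downarrow0$, so that the term $|\delta z|^2$ is of second order.

The choice $\delta x(T)=0$ gives $\int_0^T\nu^T(\tilde u-u)\,dt\ge0$ for all $\tilde u\ge0$. Hence $\nu\ge0$ and $u^T\nu=0$. The choice $\delta u=0$ gives $2p(T)\in\partial V(x(T))$, by convexity. So $|p(T)|\le c|x(T)|$ for all $T$, and $p\in L_2$. $\square$

It follows that $\mathcal G$ is a closed cone, invariant under the flow in both directions. On $\mathcal G$, using (1),
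$$|p|\le c|x|,\qquad\|\zeta\|\le c|\zeta(0)|,\qquad 0\le\Delta(\zeta,h)\le c(|\zeta|+|h|)^2.\tag{6}$$
Optimal controls are unique and continuous in time. Hence $u(0)$ depends on $x_0$ only, and this defines the *optimal feedback*.

## 5. Idle modes

**Definition 2—Nondegeneracy:** The system is *nondegenerate* if $N\zeta$ has no zero entry whenever $\zeta\in\mathbb C^{2n}$ is an eigenvector of $H$ for an eigenvalue with real part $\le0$.

If $A^Tw=\mu w$, then $(0,w)$ is an eigenvector of $H$ for $-\mu$. Nondegeneracy therefore implies that $(A,B_j)$ is stabilizable for every column $B_j$ of $B$.

The condition is generic. It holds whenever $H$ is observable from each row of $N$, and the data for which this fails form an algebraic set. That set is proper, as one sees by taking $A=-\operatorname{diag}(1,\dots,n)$, $D^T=(I\ \ 0)$, and all entries of $B$ and $C$ equal to one. In that case $H$ has distinct eigenvalues, and an eigenbasis with $N\zeta>0$.

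**Definition 3—Idle mode:** An *idle mode* with rate $\gamma>0$ is a real vector $\zeta_*=(x_*,p_*)\ne0$ with $H\zeta_*=-\gamma\zeta_*$ and $N\zeta_*\ge0$. We put
$$\lambda=\text{the smallest rate of an idle mode},\qquad \sigma=\max\{\operatorname{Re}\mu\mid\mu\text{ an eigenvalue of }A\},$$
with $\lambda=\infty$ if there is no idle mode.

For an idle mode, $e^{-\gamma t}\zeta_*$ is an idle extremal. By (6), $x_*\neq0$. So $x_*$ is an eigenvector of $A$ whose optimal control is zero.

Write $G(s)=D+C(sI-A)^{-1}B$. If $\gamma$ is not an eigenvalue of $A$, every $x_*\neq0$ with $Ax_*=-\gamma x_*$ extends uniquely to an eigenvector of $H$, and
$$N\zeta_*=G(\gamma)^TCx_*.\tag{7}$$

**Proposition 1—Scalar input:** *Let $m=1$ and let $(K,A)$ be observable. Then the system is nondegenerate, and $-\lambda$ is the largest real eigenvalue of $A$, with $\lambda=\infty$ if there is none.*

**Proof:** Suppose $H\zeta=\mu\zeta$ and $N\zeta=0$, with $\operatorname{Re}\mu\le0$ and $\zeta=(x,p)\ne0$. The case $x=0$ contradicts stabilizability. So $x\ne0$, $Ax=\mu x$ and $C^TCx=-(A^T+\mu I)p$.

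If $\operatorname{Re}\mu=0$, multiplication by $\bar x^T$ gives $Cx=0$, contrary to assumption 3. If $\operatorname{Re}\mu<0$, the real and imaginary parts of $e^{\mu t}\zeta$ are extremals with $u=\nu=0$. By (5), zero control is then optimal even without the constraint. Hence $Kx=0$, contrary to observability.

All real eigenvalues of $A$ are negative, so (7) applies to each of them. The scalar $N\zeta_*$ is made positive by the choice of sign of $x_*$. $\square$

**Remark 1:** Observability is no restriction here. On the unobservable subspace of $(K,A)$, the matrix $A$ equals $A+BK$ and is stable. By (2), $V(x)-x^TPx$ is the value function of the quotient system with output $D(u-Kx)$, and the optimal controls are the same. The quotient satisfies the standing assumptions and the hypothesis of Proposition 1.

*From now on the system is assumed nondegenerate.* Let $\mathcal S_\lambda$ be the spectral subspace of $H$ for the eigenvalues with real part $\le-\lambda$, with $\mathcal S_\infty=\{0\}$.

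**Lemma 2—Idle extremals:** *A nonzero idle extremal lies in $\mathcal S_\lambda$ and has $N\zeta\not\equiv0$.*

**Proof:** The function $\zeta(t)=e^{Ht}\zeta(0)$ is in $L_2$. So for some $\gamma>0$ and $k\ge0$,
$$\zeta(t)=t^ke^{-\gamma t}\big(f(t)+o(1)\big),\qquad f(t)=\sum_l e^{i\omega_lt}\zeta_l,$$
where the $\omega_l$ are distinct and $\zeta_l$ is an eigenvector for $-\gamma+i\omega_l$. Nondegeneracy gives $Nf\not\equiv0$.

Since $N\zeta\ge0$ and $Nf$ is almost periodic, $Nf\ge0$. Its mean value is therefore non-negative and nonzero. Hence some $\omega_l$ is zero, and the corresponding $\zeta_l$ is an idle mode with rate $\gamma$. Thus $\gamma\ge\lambda$. $\square$

**Lemma 3—Non-idle extremals:** *If the extremal through $\zeta_0$ is not idle, then $\Delta(\zeta,h)\le c|h|^2$ for all $h$ and all $\zeta$ in a neighbourhood of $\zeta_0$ in $\mathcal G$.*

**Proof:** There are a channel $j$, an interval $[t_1,t_2]$ and $\varepsilon>0$ such that $u_j\ge\varepsilon$ on this interval, for all extremals starting near $\zeta_0$. In particular $\nu_j=0$ there.

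Since $(A,B_j)$ is stabilizable, there is a control $\delta u$ that steers the initial state $h$ into the stable subspace of $A$ at time $t_2$. It can be taken bounded, linear in $h$, confined to channel $j$ and supported in $[t_1,t_2]$. Then $\|\delta z\|\le c|h|$.

For small $|h|$ the control $\tilde u=u+\delta u$ is admissible and $\nu^T\tilde u=0$, so (4) gives the bound. For the remaining $h$ it follows from (6). $\square$

## 6. Smoothness of the value function

When $\lambda<\infty$, let $\zeta_*=(x_*,p_*)$ denote an idle mode with rate $\lambda$. By nondegeneracy, all entries of $N\zeta_*$ are positive.

**Theorem 1—Smoothness of $V$:** *Let the system be nondegenerate.*

1. *If $\sigma<0$ or $\lambda=\infty$, then $V$ has a globally Lipschitz gradient.*
2. *If $0\le\sigma<\lambda<\infty$, then $V$ is continuously differentiable. Its gradient is locally Hölder continuous with every exponent smaller than*
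$$\alpha=\frac{\lambda-\sigma}{\lambda+\sigma}.$$
*Near $x_*$ it is not Hölder continuous with any larger exponent, and it is not Lipschitz.*
3. *If $\sigma\ge\lambda$, then $V$ is not differentiable at $x_*$. If $\sigma>\lambda$, the optimal feedback is not locally Lipschitz on $\mathbb R^n\setminus\{0\}$.*

*In all cases, $V$ has a Lipschitz gradient near every state whose optimal control is not identically zero.*

**Proof:** Upper bounds on $\Delta$ are established first, and then lower bounds.

*(i) From $\Delta$ to the gradient.* For $\zeta=(x,p)$ and $(x',p')$ in $\mathcal G$, the subgradient inequalities give
$$2(p'-p)^Th\le\Delta(\zeta,x'-x+h).$$
Suppose that $\Delta(\zeta,h)\le c|h|^{1+\beta}$ for small $h$, with $\beta>0$. Taking $x'=x$ shows that the subgradient at $x$ is unique. Taking $h$ along $p'-p$, with $|h|=|x'-x|$, gives $|p'-p|\le c|x'-x|^\beta$.

Together with Lemma 3 and the closedness of $\mathcal G$, this proves the final assertion.

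If $\sigma<0$, the choice $\tilde u=u$ in (4) gives $\Delta\le c|h|^2$. If $\lambda=\infty$, there is no nonzero idle extremal, by Lemma 2. The same bound then follows from Lemma 3, compactness of the unit sphere of $\mathcal G$, and homogeneity. This proves statement 1.

*(ii) Upper bound in case 2.* Fix $\sigma<\sigma'<\lambda'<\lambda$. Choosing $\tilde u=u$ on $[0,\tau]$ in (4), and optimally afterwards, gives
$$\Delta(\zeta(0),h)\le\int_0^\tau|Ce^{At}h|^2dt+\Delta(\zeta(\tau),e^{A\tau}h).\tag{8}$$

By Lemma 2, a nonzero idle extremal satisfies $|\zeta(L)|<e^{-\lambda'L}|\zeta(0)|$ for some $L\ge1$. This inequality persists for nearby initial values. Lemma 3 covers the other points. By compactness and homogeneity there are constants $c$ and $\bar L$ such that every $\zeta(0)\in\mathcal G$ has one of the following properties:

- (A) $\Delta(\zeta(0),h)\le c|h|^2$ for all $h$;
- (B) $|\zeta(L)|\le e^{-\lambda'L}|\zeta(0)|$ for some $L\in[1,\bar L]$.

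Let $|\zeta(0)|\le1$ and $0<|h|\le1$, and define $\tau_*$ by $e^{-(\lambda'+\sigma')\tau_*}=|h|$. Advance along the extremal by steps of type (B). Stop at the first time $\tau$ at which (A) holds or $\tau\ge\tau_*$.

Then $\tau\le\tau_*+\bar L$, so $|e^{At}h|\le c|h|e^{\sigma'\tau_*}$ on $[0,\tau]$. If $\tau\ge\tau_*$, we also have $|\zeta(\tau)|\le e^{-\lambda'\tau_*}=|h|e^{\sigma'\tau_*}$. Combining (8) with (A) or with (6) gives
$$\Delta(\zeta(0),h)\le c|h|^2e^{2\sigma'\tau_*}=c|h|^{2\lambda'/(\lambda'+\sigma')}.$$
By (i) and homogeneity, the gradient is locally Hölder with exponent $(\lambda'-\sigma')/(\lambda'+\sigma')$. This exponent can be made arbitrarily close to $\alpha$.

*(iii) Lower bounds.* Let $\sigma\ge0$ and $\lambda<\infty$. Take $w\neq0$ with $A^Tw=\mu w$ and $\operatorname{Re}\mu=\sigma$, and a real $h_0$ with $|w^Th_0|=1$. Put $\Delta_\varepsilon=\Delta(\zeta_*,\varepsilon h_0)$ for $\varepsilon>0$, and let $\tilde u$ attain the minimum in (4).

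Since $\nu=e^{-\lambda t}N\zeta_*$ with $N\zeta_*>0$, formula (4) gives
$$\|\delta z\|^2\le\Delta_\varepsilon,\qquad\int_0^\infty e^{-\lambda t}|\tilde u|\,dt\le c\Delta_\varepsilon .$$
The coordinate $\xi=w^T\delta x$ satisfies $\dot\xi=\mu\xi+w^TB\tilde u$ and $|\xi(0)|=\varepsilon$. Hence, for a constant $c_0$,
$$e^{-\sigma t}|\xi(t)|\ge\varepsilon-c_0\max\{1,e^{(\lambda-\sigma)t}\}\,\Delta_\varepsilon.\tag{9}$$
The left side tends to zero as $t\to\infty$, so $\Delta_\varepsilon>0$. If $\sigma\ge\lambda$, we even obtain $\Delta_\varepsilon\ge\varepsilon/c_0$, and $V$ is not differentiable at $x_*$.

Now let $\sigma<\lambda$. By (ii), $\Delta_\varepsilon=o(\varepsilon)$. Define $\tau$ by $c_0e^{(\lambda-\sigma)\tau}\Delta_\varepsilon=\varepsilon/2$, so that $\tau\to\infty$ as $\varepsilon\downarrow0$. By (9), and by (1) applied to $\delta x$,
$$\frac{\varepsilon^2}{4}\int_0^\tau e^{2\sigma t}dt\le\|\xi\|^2\le c(\varepsilon^2+\Delta_\varepsilon).$$
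Thus $\Delta_\varepsilon/\varepsilon^2\to\infty$, which excludes a Lipschitz gradient. If $\sigma>0$, then for small $\varepsilon$
$$\Delta_\varepsilon\ge c\,\varepsilon^2e^{2\sigma\tau}\ge c\,\varepsilon^2(\varepsilon/\Delta_\varepsilon)^{2\sigma/(\lambda-\sigma)}.$$
This rearranges to $\Delta_\varepsilon\ge c\,\varepsilon^{1+\alpha}$, and statement 2 follows.

*(iv) The feedback for $\sigma>\lambda$.* With $w$ and $\mu$ as in (iii) and a small $\varepsilon>0$,
$$\zeta(t)=e^{-\lambda t}\zeta_*+\varepsilon\operatorname{Re}\big(e^{-\mu t}(0,w)\big),\qquad t\ge0,\tag{10}$$
is an idle extremal. Continue it to negative times by the flow.

If the feedback were locally Lipschitz away from the origin, uniqueness for the closed loop would give $x(t)=e^{-\lambda t}x_*$ and $u(t)=0$ for all real $t$. Then (10) would hold for all $t$. As $t\to-\infty$, this contradicts $|p|\le c|x|$. $\square$

## 7. Optimal controls of finite duration

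Once an optimal control has stopped, the state lies in the stable subspace of $A$. For $x_0\in\mathcal Z$, the other modes therefore vanish identically after a finite time.

### 7.1. Local result

**Theorem 2—Size of $\mathcal Z$:** *Let the system be nondegenerate.*

1. *If $A$ has an eigenvalue $\mu$ with $|\operatorname{Re}\mu|<\lambda$, then $\mathcal Z$ has Lebesgue measure zero.*
2. *Suppose that $\lambda<\infty$, that $-\lambda$ is a simple eigenvalue of $A$, and that all other eigenvalues satisfy $|\operatorname{Re}\mu|>\lambda$. Then there are a time $T$ and a neighbourhood of $x_*$ such that all optimal controls for initial states in this neighbourhood vanish on $[T,\infty)$.*

**Proof:** The spectrum of $H$ consists of the eigenvalues of $A$ and their negatives. In case 1, therefore, $\dim\mathcal S_\lambda<n$. By Lemma 2, an extremal whose control stops lies in $\mathcal S_\lambda$ at some integer time. So $\mathcal Z$ is covered by countably many Lipschitz images of $\mathcal S_\lambda$, and has measure zero.

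In case 2, $\dim\mathcal S_\lambda=n$. On this subspace $e^{\lambda t}e^{Ht}$ is bounded for $t\ge0$ and converges to a projection onto the span of $\zeta_*$. As $N\zeta_*>0$, all points of $\mathcal S_\lambda$ near $\zeta_*$ start idle extremals, and so belong to $\mathcal G$.

Following Minty (1962), consider the map $(x,p)\mapsto x+p$. It is injective on $\mathcal G$, because $(x-x')^T(p-p')\ge0$ there. It is thus injective on an open subset of $\mathcal S_\lambda$, and hence an isomorphism from $\mathcal S_\lambda$ onto $\mathbb R^n$. A point of $\mathcal G$ near $\zeta_*$ has the same image as a point of $\mathcal S_\lambda$ near $\zeta_*$, so the two coincide. Consequently $\zeta_*$ lies in a relatively open cone $\mathcal O\subset\mathcal G$, all of whose points start idle extremals.

Every extremal with $x(0)=x_*$ is idle, by uniqueness of the optimal control. It lies in $\mathcal S_\lambda$ and has $e^{\lambda t}x(t)=x_*$. Hence $e^{\lambda t}\zeta(t)\to\zeta_*$, and it enters $\mathcal O$.

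The fibre of $\mathcal G$ over $x_*$ is compact. By continuity of the flow, all extremals starting near this fibre are idle after a common time $T$. Since $\mathcal G$ is closed and $|p|\le c|x|$, these include all extremals with $x(0)$ near $x_*$. $\square$

In particular, if $\sigma\ge0$ and $V$ is differentiable, then $\mathcal Z$ is a null set.

### 7.2. Global result

Let $m=1$, and introduce the Popov function
$$\Phi(s)=G(-s)^TG(s)=R+N(sI-H)^{-1}E .$$

**Theorem 3—Finite duration outside one ray:** *Let $m=1$ and let $(K,A)$ be observable. Counting multiplicities, assume the following.*

- *(a) $A$ has exactly one real eigenvalue $-\lambda$, and its other eigenvalues satisfy $|\operatorname{Re}\mu|>\lambda$.*
- *(b) $A+BK$ has exactly one real eigenvalue $-\kappa$, with $\kappa>\lambda$, and its other eigenvalues satisfy $|\operatorname{Re}\mu|<\kappa$.*
- *(c) There is $c_1>0$ such that $\operatorname{Re}\Phi(\lambda+i\omega)\ge c_1$ and $\operatorname{Re}\,[1/\Phi(\kappa+i\omega)]\ge c_1$ for all real $\omega\ne0$.*

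*Then the optimal control vanishes after a finite time for every initial state outside the ray*
$$\{x\mid(A+BK)x=-\kappa x,\ Kx>0\}.$$
*On this ray it equals $e^{-\kappa t}Kx_0$.*

The proof combines the frequency method of Popov (1973) with the positivity of $u$ and $\nu$. For a nonzero extremal, define the decay rate
$$\rho=\sup\{\gamma\mid e^{\gamma t}\zeta(t)\text{ is bounded on }[0,\infty)\}.$$
It is unchanged by time shifts. The next lemma is proved in the appendix; its first part is the argument of Datko (1970).

**Lemma 4:** *Let $m=1$, let $\zeta$ be a nonzero extremal and let $\gamma\ge0$.*

1. *Suppose that for some $k\in\{1,2\}$ and some $M$,*
$$\int_t^\infty e^{k\gamma(\tau-t)}|\zeta(\tau)|^kd\tau\le M|\zeta(t)|^k\quad\text{for all }t\ge0 .$$
*Then $\rho>\gamma$.*
2. *With $c$ independent of $\zeta$ and $\gamma$, we have $\int_0^\infty e^{\gamma t}|\zeta|\,dt\le c\int_0^\infty e^{\gamma t}(u+\nu)\,dt$.*

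**Proof of Theorem 3:** The matrix $H_K=H-EN/R$ is the Hamiltonian matrix of the unconstrained problem. Its eigenvalues are those of $A+BK$ and their negatives, and
$$\Phi(s)=R\,\frac{\det(sI-H_K)}{\det(sI-H)}.$$
By (a) and (b), on the real axis $\Phi$ is $(\kappa^2-s^2)/(\lambda^2-s^2)$ times a positive function. This has three consequences:

- $\Phi$ has a residue $r>0$ at $-\lambda$;
- $\Phi<0$ on $(-\kappa,-\lambda)$;
- $1/\Phi$ has a residue $-r'<0$ at $-\kappa$.

The function $\Phi$ is even. In the strip $|\operatorname{Re}s|<\lambda$, its two pole terms $r/(\lambda\pm s)$ have positive real part and the remainder is bounded. So $\operatorname{Re}\Phi$ is harmonic and bounded below there. By (c) and the Phragmén–Lindelöf principle, $\operatorname{Re}\Phi\ge c_1$ in the strip.

Fix a nonzero extremal and write $\|f\|_\gamma=\|e^{\gamma t}f\|$. For $\operatorname{Re}s>-\rho$, outside the spectrum of $H$, the Laplace transforms satisfy
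$$\hat\zeta=(sI-H)^{-1}(\zeta(0)+E\hat u),\qquad\hat\nu=\Phi\hat u+N(sI-H)^{-1}\zeta(0).\tag{11}$$
Whenever Lemma 4 is invoked below, the preceding estimate holds with the same constant for all time shifts of the extremal.

*(i) We have $\rho\ge\lambda$.* By (6) and Lemma 4, $\rho>0$. Suppose that $\rho<\lambda$. Then $|(sI-H)^{-1}|\le c/(1+|s|)$ for $-\rho\le\operatorname{Re}s\le0$. For $0\le\gamma<\rho$, Parseval's identity and (11) give
$$0=\int_0^\infty e^{2\gamma t}u\nu\,dt\ge c_1\|u\|_\gamma^2-c|\zeta(0)|\,\|u\|_\gamma .$$
So $\|u\|_\gamma$, and by (11) also $\|\zeta\|_\gamma$, is at most $c|\zeta(0)|$, uniformly in $\gamma$. Letting $\gamma\uparrow\rho$ contradicts Lemma 4.

*(ii) Splitting off the idle mode.* Normalize $N\zeta_*=1$. Write $\zeta=a\zeta_*+\zeta'$, with $\zeta'$ in the complementary spectral subspace of $H$, and let $H'$ be the restriction of $H$ to that subspace. Then
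$$\dot a=-\lambda a+ru,\qquad\widehat{\nu-a}=\Phi_1\hat u+N(sI-H')^{-1}\zeta'(0),\tag{12}$$
where $\Phi_1=\Phi-r/(s+\lambda)$.

The matrix $H'$ has no eigenvalues with $-\lambda\le\operatorname{Re}s\le0$. On the line $\operatorname{Re}s=-\lambda$ the removed term is purely imaginary. Hence $\operatorname{Re}\Phi_1\ge c_1/2$ on the lines $\operatorname{Re}s=-\gamma$ with $\gamma$ close to $\lambda$.

Suppose that $a$ is positive at some time, which we take to be $0$. Then $a(t)\ge a(0)e^{-\lambda t}$ for all $t\ge0$. For $\gamma<\lambda$ close to $\lambda$,
$$0\ge\int_0^\infty e^{2\gamma t}u(\nu-a)\,dt\ge\tfrac12c_1\|u\|_\gamma^2-c|\zeta(0)|\,\|u\|_\gamma .$$
So $\|u\|_\gamma$ and $\|\zeta'\|_\gamma$ stay bounded as $\gamma\uparrow\lambda$. Thus $e^{\lambda t}\zeta'$ and its derivative are in $L_2$, and $e^{\lambda t}\zeta'\to0$. It follows that $N\zeta=a+N\zeta'>0$ for large $t$, and the control stops.

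It remains to treat extremals with $a\le0$ for all $t$.

*(iii) If $a\le0$ throughout, then $\rho\ge\kappa$.* The first equation in (12) gives $\int_0^\infty e^{\lambda t}u\,dt\le|a(0)|/r$. Evaluate the second at $s=-\gamma$, let $\gamma\uparrow\lambda$, and use $\nu\le\nu-a$. This gives $\int_0^\infty e^{\lambda t}\nu\,dt\le c|\zeta(0)|$. Both parts of Lemma 4 now show that $\rho>\lambda$.

For $\lambda<\gamma<\min\{\rho,\kappa\}$, equation (11) reads
$$\hat\nu(-\gamma)+|\Phi(-\gamma)|\,\hat u(-\gamma)=N(-\gamma I-H)^{-1}\zeta(0).$$
Both terms on the left are non-negative. The only real eigenvalues of $H$ are $\pm\lambda$, so the right side is at most $c|\zeta(0)|$ when $\gamma$ stays away from $\lambda$.

If $\rho<\kappa$, letting $\gamma\uparrow\rho$ contradicts Lemma 4. Hence $\rho\ge\kappa$, and letting $\gamma\uparrow\kappa$ gives $e^{\kappa t}\nu\in L_1$.

*(iv) Such an extremal lies on the exceptional ray.* Regard $\nu$ as the input:
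$$\dot\zeta=H_K\zeta+E\nu/R,\qquad u=(\nu-N\zeta)/R .$$
The transfer function from $\nu$ to $u$ is $1/\Phi$. As it has a pole at $-\kappa$, the eigenvector $\zeta_K$ of $H_K$ for $-\kappa$ can be normalized by $N\zeta_K=-R$. Decompose $\zeta=b\zeta_K+\zeta''$ spectrally. Then
$$\dot b=-\kappa b-r'\nu,\qquad\dot\zeta''=H''\zeta''+E''\nu,\qquad u=b+(\nu-N\zeta'')/R,$$
where $H''$ is the restriction of $H_K$ and $E''$ is the corresponding component of $E/R$.

All eigenvalues of $H''$ have real part greater than $-\kappa$. Since $\rho\ge\kappa$,
$$\zeta''(t)=-\int_t^\infty e^{H''(t-\tau)}E''\nu(\tau)\,d\tau.\tag{13}$$
Because $e^{\kappa t}\nu\in L_1$, we obtain $e^{\kappa t}\zeta''\to0$, and $e^{\kappa t}b$ decreases to a finite limit. A negative limit, together with $u\ge0$, would keep $e^{\kappa t}\nu$ away from zero for large $t$, contradicting integrability. So $b\ge0$ throughout. Moreover $e^{\kappa t}\zeta$ is bounded, so $e^{\kappa t}\nu\in L_2$.

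Extend $e^{\kappa t}\nu$ by zero to negative times. By (13), for $t\ge0$ the function $e^{\kappa t}(u-b)$ is its image under a convolution operator with frequency response
$$\frac1{\Phi(s)}+\frac{r'}{s+\kappa},\qquad s=-\kappa+i\omega .$$
By (c), the real part of this response is at least $c_1$. Therefore
$$0\ge\int_0^\infty e^{2\kappa t}\nu(u-b)\,dt\ge c_1\|\nu\|_\kappa^2 .$$
So $\nu\equiv0$, $\zeta''\equiv0$ and $u=b(0)e^{-\kappa t}$ with $b(0)>0$. By (5) this control is the unconstrained optimum, and $x_0$ lies on the stated ray.

Conversely, on that ray the unconstrained optimal control is positive, and hence optimal for Problem 1. $\square$

### 7.3. Examples

**Example 1—An open set of systems for Theorem 3:** Let $0<\lambda<\kappa_0$, and consider
$$\dot x_1=-\lambda x_1+u,\qquad\dot y=A_2y+B_2u,\qquad|z|^2=u^2+(\kappa_0^2-\lambda^2)x_1^2+\varepsilon|y|^2 .$$
Here $(A_2,B_2)$ is controllable, and all eigenvalues of $A_2$ are non-real with real parts in $(\lambda,\kappa_0)$. The standing assumptions hold for $\varepsilon>0$.

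At $\varepsilon=0$ we have $\Phi=(\kappa_0^2-s^2)/(\lambda^2-s^2)$. The eigenvalues of $H_K$ are then $\pm\kappa_0$ and those of $\pm A_2$, and
$$\operatorname{Re}\Phi(\lambda+i\omega)=1+\frac{\kappa_0^2-\lambda^2}{4\lambda^2+\omega^2}\ge1,\qquad\operatorname{Re}\frac1{\Phi(\kappa_0+i\omega)}=1-\frac{\kappa_0^2-\lambda^2}{4\kappa_0^2+\omega^2}\ge\frac34 .$$
The quantities in (c) are unchanged when the simple pole on the line concerned is removed. What remains depends continuously on the data, uniformly in $\omega$, also when the line moves with the pole.

Hence (a)–(c) hold for all small $\varepsilon>0$. The pair $(K,A)$ is observable, because $A$ and $A+BK$ have no common eigenvalue. All hypotheses persist under small perturbations of $(A,B,C,D)$. Theorem 3 therefore applies to an open set of unstable systems in every odd dimension $n\ge3$.

**Example 2—Pendulum with a lag:** The pendulum of HES has no real eigenvalue, so its value function has a Lipschitz gradient. Now add an actuator lag $\lambda>0$ and a negative damping $0\le\sigma\le\frac12$:
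$$\dot x_1=x_2,\qquad\dot x_2=-x_1+2\sigma x_2-x_3,\qquad\dot x_3=-\lambda x_3+u,\qquad|z|^2=|x|^2+u^2 .$$
Expression (7) is a nonzero multiple of $2+\lambda^4+(1-4\sigma^2)\lambda^2$. The other eigenvectors in Definition 2 are handled as in Proposition 1, so the system is nondegenerate.

For $\sigma=0$, any lag destroys the Lipschitz continuity of $\nabla V$. For $\lambda\le\sigma$, the value function has a corner. For $\lambda<\sigma$, the unstable oscillatory mode is removed in finite time from an open set of initial states.

## 8. Conclusions

For nondegenerate systems under the standing assumptions, the smoothness of the infinite horizon value function is governed by the growth rate $\sigma$ and the slowest idle decay rate $\lambda$. Differentiability holds exactly for $\sigma<\lambda$. Through Remark 1, this covers every such problem with a scalar input. An idle mode that is simple and strictly closest to the imaginary axis produces optimal controls of finite duration on an open set. Under the conditions of Theorem 3 it does so for all initial states but one ray.

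Several points are not settled here: degenerate systems with several inputs, attainment of the exponent $\alpha$ when $\sigma>0$, and the borderline spectra between the two parts of Theorem 2. The conditions of Theorem 3 are only shown to be sufficient.

## Appendix

**Proof of Lemma 4:** For part 1, put $f(t)=\int_t^\infty e^{k\gamma\tau}|\zeta(\tau)|^kd\tau$. The hypothesis says that $f\le-Mf'$, so $f(t)\le f(0)e^{-t/M}$. Since $|\dot\zeta|\le c|\zeta|$, the norm $|\zeta|$ is comparable to $|\zeta(t)|$ on $[t,t+1]$. Hence $e^{k\gamma t}|\zeta(t)|^k\le cf(t)$, and $\rho\ge\gamma+1/(kM)$.

For part 2, suppose that an extremal has $u=\nu=0$ on $[0,1]$. By analyticity, $Ne^{Ht}\zeta(0)=0$ for all $t$. So $e^{Ht}\zeta(0)$ solves (3), and the extremal is idle with $N\zeta\equiv0$. By Lemma 2 it is zero. Compactness of the unit sphere of $\mathcal G$ and homogeneity now give
$$|\zeta(t)|\le c\int_t^{t+1}(u+\nu)\,d\tau$$
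for every extremal. Multiply by $e^{\gamma t}$ and integrate over $t\ge0$. $\square$

## References

ANDERSON, B. D. O., and MOORE, J. B., 1990, *Optimal Control: Linear Quadratic Methods* (Prentice-Hall).

DATKO, R., 1970, Extending a theorem of A. M. Liapunov to Hilbert space. *Journal of Mathematical Analysis and Applications*, **32**, 610–616.

GOEBEL, R., 2005, Duality and uniqueness of convex solutions to stationary Hamilton–Jacobi equations. *Transactions of the American Mathematical Society*, **357**, 2187–2203.

GOEBEL, R., 2010, The value function for the linear-quadratic regulator with conical control constraints. *Proceedings of the 49th IEEE Conference on Decision and Control*.

GOEBEL, R., and SUBBOTIN, M., 2005, Continuous time constrained linear quadratic regulator – convex duality approach. *Proceedings of the American Control Conference*.

HARDER, H., and PEITZ, S., 2024, On the continuity and smoothness of the value function in reinforcement learning and optimal control. arXiv:2403.14432.

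HEEMELS, W. P. M. H., VAN EIJNDHOVEN, S. J. L., and STOORVOGEL, A. A., 1998, Linear quadratic regulator problem with positive controls. *International Journal of Control*, **70**, 551–578.

MINTY, G. J., 1962, Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, **29**, 341–346.

POPOV, V. M., 1973, *Hyperstability of Control Systems* (Springer-Verlag).

RAO, C. V., and RAWLINGS, J. B., 2000, Linear programming and model predictive control. *Journal of Process Control*, **10**, 283–289.

RINCÓN-ZAPATERO, J. P., and SANTOS, M. S., 2012, Differentiability of the value function in continuous-time economic models. *Journal of Mathematical Analysis and Applications*, **394**, 305–323.

ROCKAFELLAR, R. T., 1973, Saddle points of Hamiltonian systems in convex problems of Lagrange. *Journal of Optimization Theory and Applications*, **12**, 367–390.
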